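# The Exact Limits of Truth-Revealing Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the epistemic model of participatory budgeting (PB) of Han, Ivaniuk, Elkind and Xia, projects have hidden qualities and agents report noisy signals about them. A rule that does not know the signal probabilities is judged by the fraction of the optimal utility it secures in expectation. Suppose that better projects are more likely to be approved and that costs differ by a factor of at most $\alpha$. For large electorates, the best guarantee was known to be at least $1/\lceil\alpha\rceil$, while all known upper bounds were at least $1/2$. We determine it exactly, for every $\alpha\ge1$ and for both utility functions of the model. When utility is total quality, it equals $1/(1+\ln\alpha)$ outside four explicit intervals below $2.501$, and it is constant on each of them. When utility is cost-weighted quality, it has a closed form that falls from $2/3$ to $1/2$ as $\alpha$ ranges over $(1,\infty)$. For each utility function, the optimum is attained by a deterministic, anonymous, polynomial-time rule that does not depend on $\alpha$.

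## 1 Introduction

Participatory budgeting lets residents vote on which public projects to fund. Often nobody knows how well a project will work until it is built, so a ballot is partly an estimate. Han et al. [2026] formalized this view. Each project has a hidden quality, each agent sees a noisy signal of it, and the vote should identify a good affordable set. They proved that many familiar rules succeed in large elections when all costs are equal and better projects attract more approvals. With unequal costs, even perfect knowledge of the approval rates leaves a dilemma.

**Example 1.** A town has a budget of 6 and wants to fund as many successful projects as it can. In decreasing order of popularity, the proposals are one project of cost 6, two of cost 3, and three of cost 2. The successful projects form an initial segment of this list, but its length is unknown.

Greedy approval voting funds the first project. If all six would succeed, this yields a third of the optimum. Any other fixed choice yields nothing if only the first would succeed. However, funding the three groups with probabilities $6/11$, $3/11$ and $2/11$ yields at least $6/11$ of the optimum in expectation, wherever the segment ends.

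So hedging helps. Let $\alpha$ bound the ratio between the largest and smallest costs. Han et al. showed that greedy approval voting guarantees $1/\lceil\alpha\rceil$, and they proved upper bounds for all rules that tend to $1/2$ as $\alpha$ grows. The gap between these results is unbounded, and they list rules with stronger guarantees as a direction for future work.

<p align="center"><b>How much of the optimal utility can a PB rule guarantee?</b></p>

### 1.1 Our Contribution

We answer this question exactly (Theorem 1). We keep the assumptions of Han et al.: agents report their signals, higher quality makes a positive signal more likely, and performance is an expectation over the signals as the number of agents grows.

**An optimal rule (Section 4.1).** For every cost vector and budget, the best guarantee is the worst-order value of a finite zero-sum game. A deterministic rule attains it. The rule ranks projects by the leading digits of their approval counts and hedges using the trailing digits of one count.

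**Normal utility (Section 4.2).** When utility is total quality, the best guarantee is $1/(1+\ln\alpha)$ for all $\alpha\ge2.501$, and we give the exact value for all smaller $\alpha$ as well. Thus the loss grows logarithmically rather than linearly, and no positive constant can be guaranteed for unrestricted costs.

**Cost-proportional utility (Section 4.3).** When utility is cost-weighted quality, the best guarantee again has a closed form. It exceeds $1/2$ for every $\alpha$ and equals $\frac12+\frac1{8\alpha^2}+O(\alpha^{-3})$ for large $\alpha$.

For every $\alpha>1$ and both utilities, the exact value lies strictly between the earlier bounds.

| $\alpha$ | Earlier guarantee | Earlier upper bound, normal | **Exact, normal** | Earlier upper bound, cost-proportional | **Exact, cost-proportional** |
|---|---|---|---|---|---|
| 1.5 | 0.5 | 1 | **0.667** | 0.75 | **0.604** |
| 2 | 0.5 | 1 | **0.591** | 0.667 | **0.591** |
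| 5 | 0.2 | 0.571 | **0.383** | 0.556 | **0.507** |
| 100 | 0.01 | 0.503 | **0.178** | 0.503 | **0.50001** |

### 1.2 Related Work and Discussion

**Epistemic PB.** The closest work is Han et al. [2026]. Their Theorem 3 is the guarantee $1/\lceil\alpha\rceil$. Their Corollary 1 gives the upper bounds $\frac{\lceil\alpha\rceil-1}{2\lceil\alpha\rceil-3}$ for normal utility and $\frac{\alpha}{2\alpha-1}$ for cost-proportional utility. We know of no later improvement. We reuse two of their ideas: approval counts reveal the order of qualities, and different environments can produce identical ballots. Goel et al. [2019] and Rey and Endriss [2025] ask a different question, namely whether PB rules are maximum likelihood estimators.

**Online knapsack.** Running an online knapsack algorithm along a ranking gives a strategy in our game, and several of our constants have precedents there.

- Zhou et al. [2008] obtain the ratio $1+\ln(U/L)$ for items of negligible size with value densities in $[L,U]$. This gives our logarithmic guarantee in the game when all projects are tiny relative to the budget. Our analysis allows projects of any size.
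- When values equal sizes, the randomized competitive ratio is 2 [Böckenhauer et al., 2014]. This already gives the limiting constant $1/2$ in the game, though not the dependence on $\alpha$.
- Our hard instances for cost-proportional utility use slowly growing large items, as in the $1+\ln2$ bound of Cygan et al. [2016].

**Ordinal and robust selection.** Benadè et al. [2017] study PB with rankings and heterogeneous utilities. Abels et al. [2022] study ordinal algorithms for the knapsack secretary problem. Kobayashi and Takazawa [2017] obtain logarithmic bounds for knapsack lotteries with known values and an unknown cardinality limit.

We compute lotteries by multiplicative weights [Freund and Schapire, 1999], as Kawase and Sumita [2019] do for robust knapsack problems. Extracting randomness from noisy input goes back to von Neumann [1951], and Walsh [2024] derandomizes mechanisms by modular arithmetic on additional reports. Our rule needs only the approval ballots.

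## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $H_k=\sum_{i=1}^k1/i$. There are $n$ agents and $m$ alternatives. Alternative $j$ costs $c_j>0$, and the budget satisfies $B\ge\max_jc_j$. A set $W$ is *feasible* if $c(W)=\sum_{j\in W}c_j\le B$. The costs are *$\alpha$-bounded* if $\max_jc_j\le\alpha\min_jc_j$.

Each agent submits an approval ballot, and $A_j$ is the number of approvals of $j$. A *rule* maps the ballots, costs and budget to a feasible set. Our impossibility results also cover randomized rules.

Besides linear programming duality and Hoeffding's inequality, we use three standard facts.

- There is a deterministic $(1-\eta)$-approximation algorithm for knapsack whose running time is polynomial in the input length and $1/\eta$ [Ibarra and Kim, 1975].
- In a bipartite graph with edge costs, if a fractional matching saturates one side, then some integral matching saturates that side at no greater cost.
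- For fixed $\theta\in(0,1)$, the mass function of $\mathrm{Bin}(n,\theta)$ is unimodal with maximum $O(n^{-1/2})$.

## 3 The Epistemic Model

This section restates the model of Han et al. Alternative $j$ has a hidden quality $L_j\in\{0,\dots,\bar\ell\}$. Given the quality vector $\mathbf L$, each agent approves $j$ with probability $Q_j^{L_j}\in(0,1)$, independently across agents and alternatives. In other words, voting is *informative*: ballots equal signals.

Utility is $v(W)=\sum_{j\in W}d_jL_j$. For *normal utility* $v^N$ we have $d_j=1$, and for *cost-proportional utility* $v^C$ we have $d_j=c_j$. Write $d(W)=\sum_{j\in W}d_j$.

An *environment* $\mathcal I$ consists of the costs, budget, quality range, probabilities $Q_j^\ell$ and utility function. Priors on qualities play no role here. A rule may be designed for $v^N$ or for $v^C$, but it does not see the $Q_j^\ell$.

**Definition 1.** An environment is *quality dominant* if $Q_j^\ell>Q_{j'}^{\ell'}$ for all alternatives $j,j'$ and all $\ell>\ell'$.

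The *performance* of a rule $r$ with $n$ agents is
$$\mathcal P_{\mathcal I}(r,n)=\min_{\mathbf L\ne\mathbf 0}\ \frac{\mathbb E[v(\text{output of }r)\mid\mathbf L]}{\max_{W\text{ feasible}}v(W)}.$$

## 4 Performance of Optimal PB Rules

Define
$$\Gamma_N(\alpha)=1+\max\{\ln\alpha,\ s(\alpha)\},\qquad s(\alpha)=\begin{cases}0&\alpha=1,\\ 1/2&1<\alpha\le5/3,\\ 7/12&5/3<\alpha\le2,\\ 5/6&2<\alpha\le5/2,\\ 11/12&\alpha>5/2,\end{cases}$$
and
$$\Gamma_C(\alpha)=\begin{cases}1&\alpha=1,\\ 2-\frac\alpha2+\ln\alpha&1<\alpha\le2,\\ 2-\frac1{\alpha-1}+\ln\frac{\alpha}{\alpha-1}&\alpha\ge2.\end{cases}$$
Thus $\Gamma_N(\alpha)=1+\ln\alpha$ except on the intervals $(1,e^{1/2})$, $(5/3,e^{7/12})$, $(2,e^{5/6})$ and $(5/2,e^{11/12})$.

**Theorem 1.** *Let $(v,\Gamma)$ be $(v^N,\Gamma_N)$ or $(v^C,\Gamma_C)$, and assume informative voting.*

*(a) There is a deterministic, anonymous, polynomial-time rule $\mathrm{HAV}$ such that, for every $\alpha\ge1$ and every quality dominant environment $\mathcal I$ with utility $v$ and $\alpha$-bounded costs,*
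$$\liminf_{n\to\infty}\mathcal P_{\mathcal I}(\mathrm{HAV},n)\ge1/\Gamma(\alpha).$$

*(b) For every $\alpha\ge1$, $\varepsilon>0$, $n\ge1$ and every rule $r$, some such environment with binary qualities has $\mathcal P_{\mathcal I}(r,n)\le1/\Gamma(\alpha)+\varepsilon$. There is also one with $\liminf_{n\to\infty}\mathcal P_{\mathcal I}(r,n)\le1/\Gamma(\alpha)+\varepsilon$.*

Letting $\alpha\to\infty$ settles the case of unrestricted costs.

**Corollary 1.** *Over all quality dominant environments, the best asymptotic guarantee under informative voting is $0$ for normal utility and $1/2$ for cost-proportional utility.*

### 4.1 An Optimal Rule

An *ordered instance* consists of costs, a budget and an order of the alternatives, which we then label $1,\dots,m$. Let
$$O_t=\max\{d(W):W\subseteq[t]\text{ feasible}\},\qquad O_0=0.$$
In the *prefix game*, we choose a lottery $\mu$ over feasible sets and an adversary chooses a prefix. The value of the game is
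$$\rho=\max_\mu\ \min_{t\in[m]}\ \frac{\mathbb E_{W\sim\mu}\,d(W\cap[t])}{O_t}.$$

**Definition 2 (Hedged Approval Voting, HAV).** Let $\eta=1/\max\{2,\lceil n^{1/6}\rceil\}$ and $M=\eta^{-2}$. Fix a reference alternative $j_0$ and a tie-breaking order.

1. Order the alternatives by decreasing $\lfloor A_j/M\rfloor$.
2. From this ordered instance, compute feasible sets $W_0,\dots,W_{M-1}$ such that, for all $t$,
$$\frac1M\sum_{i=0}^{M-1}d(W_i\cap[t])\ge\big(\rho-(3+\ln m)\eta\big)O_t.\tag{1}$$
3. Output $W_i$ for $i=A_{j_0}\bmod M$.

Appendix A implements Step 2 in deterministic polynomial time. The rule is anonymous because it reads only approval counts.

**Theorem 2.** *Fix the utility function, costs and budget, and let $\rho^*$ be the least value of the prefix game over all orders. Assume informative voting.*

*(a) In every quality dominant environment with these data, $\mathcal P_{\mathcal I}(\mathrm{HAV},n)\ge\rho^*-O(n^{-1/6})$. The implied constant depends on $\mathcal I$.*

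*(b) There are quality dominant environments $\mathcal I_1,\dots,\mathcal I_m$ with these data and binary qualities such that $\min_t\mathcal P_{\mathcal I_t}(r,n)\le\rho^*$ for every rule $r$ and every $n$.*

*Proof sketch.* With high probability, Step 1 sorts the alternatives by quality. Utility is then a nonnegative combination of prefix objectives, and the residue in Step 3 is almost uniform and almost independent of the order. Conversely, one ballot distribution is compatible with every prefix being the set of good alternatives. The full proof is in Appendix A. $\square$

**Remark 1.** Under $v^N$, a deterministic rule that sees only the ranking by approval counts, the costs and the budget cannot guarantee more than $1/\lceil\alpha\rceil$. Take one alternative of cost $\alpha$, followed by $\lceil\alpha\rceil$ alternatives of cost 1, with $B=\lceil\alpha\rceil$. In the environments that Appendix A builds for this order, the ranking equals this order with probability tending to 1. If the rule rejects the first alternative on this ranking, its performance tends to 0 in $\mathcal I_1$. Otherwise nothing else fits, and it obtains $1/\lceil\alpha\rceil$ of the optimum when all alternatives are good.

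It remains to find the worst value of the game, which we do through its dual. Call weights $u_1\ge\dots\ge u_m\ge0$ *admissible* if $\sum_{j\in W}d_ju_j\le1$ for every feasible $W$. Put
$$\Phi(u)=\sum_{t=1}^m(O_t-O_{t-1})u_t.$$

**Lemma 1.** *$1/\rho$ is the maximum of $\Phi(u)$ over admissible $u$.*

*Proof.* By scaling, $1/\rho$ is the minimum of $\sum_Wx_W$ over $x\ge0$ with $\sum_Wx_W\,d(W\cap[t])\ge O_t$ for all $t$. The dual program maximizes $\sum_ty_tO_t$ over $y\ge0$ with $\sum_ty_t\,d(W\cap[t])\le1$ for all feasible $W$. Substitute $u_j=\sum_{t\ge j}y_t$. $\square$

For $0<x\le O_m$, let $U(x)=u_t$, where $t$ is the least index with $O_t\ge x$. For $x>O_m$, let $U(x)=0$. Then $U$ is a nonincreasing step function and $\Phi(u)=\int_0^\infty U$.

For $x\le O_m$, call a feasible set $S\subseteq[t]$ with $d(S)=O_t$ a *witness* for $x$. All its members have weight at least $U(x)$, so admissibility gives
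$$U(x)\le1/d(S)\le1/x.\tag{2}$$

### 4.2 Normal Utility

**Theorem 3.** *Under $v^N$, the supremum of $1/\rho$ over ordered instances with $\alpha$-bounded costs is $\Gamma_N(\alpha)$.*

*Proof sketch.* Let $K$ be the largest size of a feasible set. Then $\Phi=\sum_{k\le K}U(k)$ and $U(k)\le1/k$. The first $q=\lfloor K/\alpha\rfloor$ alternatives fit together, so $\Phi\le1+H_K-H_q$. This is close to $1+\ln\alpha$, and the difficulty lies in the rounding.

A matching argument shows that a share $1/k$ of unused budget can buy an alternative of weight at least $U(k)$. Spending the unused budget in this way, sometimes after dropping one or two of the first $q$ alternatives, removes the rounding loss except on four intervals. Four small instances show that the loss there is real. The full proof is in Appendix B. $\square$

### 4.3 Cost-Proportional Utility

**Theorem 4.** *Under $v^C$, the supremum of $1/\rho$ over ordered instances with $\alpha$-bounded costs is $\Gamma_C(\alpha)$.*

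*Proof sketch.* The longest feasible prefix contributes at most 1 to $\Phi$. If this prefix is cheap, the next alternative is expensive, which keeps $U$ small on a long interval. The cost bound improves this further, since a witness that costs more than any single alternative has at least two members. The full proof is in Appendix C. $\square$

*Proof of Theorem 1.* Part (a) follows from Theorem 2(a) and Theorems 3 and 4. For part (b), choose an ordered instance with $\alpha$-bounded costs and $\rho\le1/\Gamma(\alpha)+\varepsilon$, and apply Theorem 2(b). The $m$ environments do not depend on $n$, so one of them satisfies the bound for infinitely many $n$. $\square$

## 5 Future Work

Our guarantees hold in expectation and assume informative voting. HAV is not monotone in general, since one additional approval can change which set it selects. It would be useful to know how much of the optimal guarantee survives under monotonicity, proportionality or strategic voting. We have also made no attempt to optimize the convergence rate.

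## A Proof of Theorem 2

**Implementing Step 2.** Use the knapsack approximation algorithm to compute numbers $\hat O_t$ with $O_t\le\hat O_t\le O_t/(1-\eta)$. Put $g_t(W)=d(W\cap[t])/\hat O_t$, which lies in $[0,1]$ for feasible $W$.

Start with $z_t=1$ for all $t$. In round $i=0,\dots,M-1$, find a feasible $W_i$ that maximizes $\sum_tz_tg_t(W)$ within a factor $1-\eta$. This is a knapsack problem because the objective is additive. Then multiply each $z_t$ by $1-\eta g_t(W_i)$. The procedure takes time polynomial in $n$, $m$ and the length of the costs and budget.

An optimal lottery shows that the maximum in each round is at least $(1-\eta)\rho\sum_tz_t$. Hence each round multiplies $\sum_tz_t$ by at most $1-\eta(1-\eta)^2\rho$. Let $G_t=\sum_ig_t(W_i)$. Since $(1-\eta)^g\le1-\eta g$ for $g\in[0,1]$, the final weights satisfy
$$(1-\eta)^{G_t}\le z_t\le m\exp\big(-M\eta(1-\eta)^2\rho\big).$$
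Taking logarithms and using $-\ln(1-\eta)\le\eta/(1-\eta)$ gives
$$\frac{G_t}M\ge(1-\eta)^3\rho-\frac{\ln m}{\eta M}\ge\rho-(3+\ln m)\eta.$$
As $G_t\ge0$ and $\hat O_t\ge O_t$, this proves (1).

**Part (a).** Fix $\mathbf L\ne\mathbf0$. Let $\Delta>0$ be the least value of $Q_j^\ell-Q_{j'}^{\ell'}$ over all $j,j'$ and $\ell>\ell'$. For large $n$ we have $M\le n\Delta/2$. If $L_j>L_{j'}$, Hoeffding's inequality then gives
$$\Pr[A_j-A_{j'}<M]\le e^{-n\Delta^2/8}.$$
So Step 1 sorts by nonincreasing quality, except with probability at most $m^2e^{-n\Delta^2/8}$.

For such an order, set $L_{m+1}=0$. Then
$$v(W)=\sum_t(L_t-L_{t+1})\,d(W\cap[t]),$$
and all coefficients are nonnegative. The optimal utility is therefore at most $\sum_t(L_t-L_{t+1})O_t$. By (1), the average of $v(W_i)$ over $i$ is at least $\rho^*-(3+\ln m)\eta$ times the optimum.

It remains to compare Step 3 with a uniform choice of $i$. Let $f$ be the mass function of $A_{j_0}$, extended by zero to all integers. Replacing $A_{j_0}\bmod M$ by an independent uniform residue replaces $f$ by its average on each block $\{kM,\dots,kM+M-1\}$. By unimodality, the total variation distance between the two laws is at most
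$$\frac M2\sum_{x\in\mathbb Z}|f(x+1)-f(x)|=M\max_xf(x)=O(M/\sqrt n).$$
The other counts are independent of $A_{j_0}$, and the list $(W_i)$ depends on the ballots only through the quotients $\lfloor A_j/M\rfloor$. The replacement therefore changes the expected utility ratio by $O(M/\sqrt n)$.

Both $\eta$ and $M/\sqrt n$ are $O(n^{-1/6})$, and there are finitely many vectors $\mathbf L$. This proves (a).

**Part (b).** Label the alternatives in an order of value $\rho^*$, and let $\theta_j=\frac34-\frac j{2m}$. Define $\mathcal I_t$ by
$$(Q_j^0,Q_j^1)=\begin{cases}(1/8,\ \theta_j)&j\le t,\\(\theta_j,\ 7/8)&j>t.\end{cases}$$
Every $Q_j^1$ is at least $\theta_t$ and every $Q_j^0$ is smaller, so $\mathcal I_t$ is quality dominant.

In $\mathcal I_t$, take $\mathbf L$ to be the indicator vector of $[t]$. Then $v(W)=d(W\cap[t])$ and the optimum is $O_t$. Each $j$ is approved with probability $\theta_j$, whatever $t$ is. Hence the output of $r$ has the same distribution in all $m$ cases. By the definition of the game, its ratio is at most $\rho^*$ for some $t$. $\square$

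## B Proof of Theorem 3

Scale the budget to $B=1$. Let $K=O_m$ and $w_k=U(k)$ for $k\in[K]$, so that $\Phi=\sum_kw_k$. By Lemma 1, we must show that the supremum of $\Phi$ is $\Gamma_N(\alpha)$.

### B.1 Hard Instances

Choose integers $1\le q\le K$. List $q$ *leading* alternatives of equal cost, each with weight $1/q$. Follow them, for $k=q+1,\dots,K$, by a block of $k$ alternatives of cost $1/k$ and equal weight. Each block is feasible, and so is the leading set in every case below. Thus $\Phi$ is at least 1 plus the sum of one weight from each block.

First let the leading cost be $1/q$, let $K=\lfloor\alpha q\rfloor$, and let all weights equal the costs. The costs are $\alpha$-bounded and the weights are admissible. We get $\Phi\ge1+H_K-H_q$, which tends to $1+\ln\alpha$ as $q\to\infty$.

For the term $s(\alpha)$, use the following instances with small $\epsilon>0$.

| $(q,K)$ | Leading cost | Block weights | Cost ratio as $\epsilon\to0$ | $\Phi-1$ is at least |
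|---|---|---|---|---|
| $(1,2)$ | $\frac12+\epsilon$ | $\frac12$ | $1$ | $1/2$ |
| $(2,4)$ | $\frac5{12}+\epsilon$ | $\frac13,\frac14$ | $5/3$ | $7/12$ |
| $(1,3)$ | $\frac23+\epsilon$ | $\frac12,\frac13$ | $2$ | $5/6$ |
| $(2,6)$ | $\frac5{12}+\epsilon$ | $\frac13,\frac14,\frac16,\frac16$ | $5/2$ | $11/12$ |

These weights are admissible. A feasible set without leading alternatives has weight at most its cost. Nothing fits alongside all $q$ leading alternatives. If $q=2$ and a feasible set contains exactly one leading alternative, its other members cost less than $7/12$ in total. Their total weight is a multiple of $1/12$, so it is at most $1/2$. Hence the supremum is at least $\Gamma_N(\alpha)$.

### B.2 An Exchange Lemma

Now fix any ordered instance with $\alpha$-bounded costs and any admissible $u$. A witness $S_k$ for $k$ has exactly $k$ members, since $O_t$ increases by at most 1 at a time. By (2), $w_k\le1/k$.

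Some alternative costs at most $1/K$, so every cost is at most $1/\beta$, where $\beta=K/\alpha$. If $\alpha\ge K$, then $\Phi\le H_K\le1+\ln\alpha$. If $\alpha=1$, then $[K]$ is feasible and $\Phi\le1$. So assume $1<\alpha<K$, and put
$$q=\lfloor\beta\rfloor,\qquad E=H_K-H_q,\qquad X=\Phi-1.$$
Here $1\le q<K$. The set $[q]$ is feasible, so $w_i=u_i$ for $i\le q$ and $\sum_{i\le q}w_i\le1$.

For $J\subseteq\{q+1,\dots,K\}$, let $\sigma(J)=\sum_{k\in J}1/k$. For $1\le h\le q$, call the pair $(h,J)$ *available* if $\sigma(J)\le1-h/\beta$. Equivalently, $\alpha\le K(1-\sigma(J))/h$.

**Lemma 2.** *If $(h,J)$ is available, then $X\le E+\frac{q-h}q-\sigma(J)$.*

*Proof.* We first show that
$$\sum_{i\le h}w_i+\sum_{k\in J}w_k\le1.\tag{3}$$
This is clear if $J$ is empty. Otherwise let $\lambda=1-h/\beta>0$ and $\xi=h/\beta-c([h])\ge0$.

For $k\in J$, put $S'_k=S_k\setminus[h]$, $i=|S_k\cap[h]|$ and $\kappa=1-i/\beta\ge\lambda$. Since $k>\beta$, we have $|S'_k|=k-i\ge k\kappa$. Also,
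$$c(S_k\cap[h])\ge c([h])-(h-i)/\beta=i/\beta-\xi,$$
so $c(S'_k)\le\kappa+\xi$. The average cost in $S'_k$ is therefore at most $(1+\xi/\lambda)/k$.

Assign each $k\in J$ fractionally and uniformly to the members of $S'_k$. Each alternative receives a total of at most $\sum_{k\in J}1/(k\lambda)\le1$. The assignment costs at most
$$(1+\xi/\lambda)\,\sigma(J)\le\lambda+\xi=1-c([h]).$$
By integrality of bipartite matching, there are distinct representatives $j_k\in S'_k$ of total cost at most $1-c([h])$. Together with $[h]$ they form a feasible set, and $u_{j_k}\ge w_k$. This proves (3).

Since $w$ is nonincreasing and $\sum_{i\le q}w_i\le1$, we have $\sum_{h<i\le q}w_i\le(q-h)/q$. Bounding each remaining $w_k$ by $1/k$ finishes the proof. $\square$

### B.3 The Upper Bound on $\Phi$

Suppose, for a contradiction, that
$$X>\max\{\ln\alpha,\ s(\alpha)\}.\tag{4}$$
In particular $X>1/2$. The pair $(q,\emptyset)$ gives $X\le E$. Define
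$$\psi(x)=-\ln(1-x)-x,\qquad D(a,b)=\ln\frac ba-(H_b-H_a)=\sum_{k=a+1}^b\psi(1/k).$$
The function $\psi$ is increasing on $[0,1)$, and $D(a,b)$ is increasing in $b$. We have $\psi(1/k)\ge\frac1{2k^2}+\frac1{3k^3}\ge\frac1{2k-1}-\frac1{2k+1}$ and $\frac1k<\ln\frac{2k+1}{2k-1}$. Summing these inequalities gives
$$D(a,b)\ge\frac1{2a+1}-\frac1{2b+1},\qquad E<\ln R,\quad\text{where }R=\frac{2K+1}{2q+1}.\tag{5}$$

Finally, let
$$\gamma=\frac1{(q+1)(q+2)},\qquad\delta=1-\frac q\beta.$$
Then $0\le\delta<1/(q+1)$ and $\alpha=K(1-\delta)/q>K/(q+1)$.

**Case 1: $\delta\ge1/K$.** For every available pair $(q,J)$, Lemma 2 and (4) give
$$D(q,K)<-\ln(1-\delta)-\sigma(J).\tag{6}$$
Let $k=\lceil1/\delta\rceil$. Then $q+2\le k\le K$, and $(q,\{k\})$ is available. Hence
$$X\le E-1/k\le H_{K-1}-H_q.\tag{7}$$
Since $\delta<1/(k-1)$, we also have
$$-\ln(1-\delta)-\frac1k<\psi\Big(\frac1{k-1}\Big)+\frac1{k(k-1)}\le\psi\Big(\frac1{q+1}\Big)+\gamma.\tag{8}$$
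Combining (6) and (8) yields
$$D(q+1,K)<\gamma.\tag{9}$$

*Suppose $q\ge2$ and $K\ge q+5$.* For $q\ge3$, (5) gives $D(q+1,K)\ge\frac8{(2q+3)(2q+11)}\ge\gamma$. For $q=2$, we have $D(3,7)>0.087>1/12$. Both contradict (9).

*Suppose $q\ge2$ and $K\le q+4$.* By (7) and $X>1/2$, the pair $(q,K)$ is one of the following four.

- For $(2,5)$, we have $\alpha>5/3$ and $X\le7/12$, contradicting (4).
- For $(2,6)$, we have $\alpha>2$ and $X\le47/60<5/6$, contradicting (4).
- For $(3,7)$, we have $D(4,7)=0.05009\ldots>1/20$, contradicting (9).
- For $(4,8)$, we have $D(5,8)=0.03547\ldots>1/30$, contradicting (9).

*Suppose $q=1$.* If $K=3$, then (7) gives $X\le1/2$. If $K=4$, it gives $X\le5/6$, while $\alpha>2$. Both contradict (4). If $K\ge5$, then $D(1,K)\ge D(1,5)>0.32$, and (6) fails in each of the following cases.

- If $k\ge4$, take $J=\{k\}$. By (8), the right side of (6) is below $\psi(1/3)+1/12<0.16$.
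- If $k=3$ and $\delta<9/20$, take $J=\{3\}$. The right side is below $\ln(20/11)-1/3<0.27$.
- If $\delta\ge9/20$, take $J=\{4,5\}$. The right side is below $\ln2-9/20<0.25$.

**Case 2: $\delta<1/K$.** Now $(K-1)/q<\alpha\le K/q$. Since $\ln\alpha<X\le E<\ln R$, we have $\alpha<R$. The resulting inequality $(K-1)/q<R$ is equivalent to $K\le3q$.

If $q=1$, then either $K=2$ and $E=1/2$, or $K=3$, $\alpha>2$ and $E=5/6$. Both contradict (4), so $q\ge2$.

**Claim.** *Let $K\ge9$. Suppose that either $\nu=1$, $q\ge3$ and $R>1.79$, or $\nu=2$, $q\ge13$ and $R>1.648$. Then*
$$D(q,K-1)<\frac\nu{qK}+\gamma.\tag{10}$$

*Proof.* Put $h=q-\nu$ and $\lambda=1-h\alpha/K$. Since $K>Rq$, we have $K\ge q+2$ when $\nu=1$, and $K\ge q+6$ when $\nu=2$. Consider the sets
$$J_0=\{K-\nu,\dots,K\},\qquad J_1=\{q+1,\dots,q+\nu+1\}.$$

From $\alpha<R$ we get $K\lambda>(\nu+\frac12)R-\frac12$. This exceeds $2.18$ for $\nu=1$ and $3.6$ for $\nu=2$. As $K\ge9$, the quantity $K\sigma(J_0)$ is at most $2+\frac18$ and $3+\frac18+\frac27$, respectively. Thus $\sigma(J_0)\le\lambda$.

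From $\alpha>(K-1)/q$ we get $\lambda<\frac\nu q+\frac{q-\nu}{qK}$. For $\nu=1$, this is at most $\frac2{q+1}=\sigma(J_1)+\gamma$. For $\nu=2$, it is at most $\frac3{q+2}\le\sigma(J_1)$, using $K\ge q+6$ and $q\ge10$. Thus $\lambda\le\sigma(J_1)+\gamma$.

Move from $J_0$ to $J_1$ by decreasing one element by 1 at a time, keeping the elements distinct and greater than $q$. Each step raises $\sigma$ by at most $\gamma$. Some set $J$ along the way therefore has $\lambda-\gamma\le\sigma(J)\le\lambda$. Lemma 2 gives
$$0<X-\ln\alpha\le E-\frac hq+\gamma+\frac{h\alpha}K-\ln\alpha.$$
The right side is decreasing in $\alpha$ for $\alpha\le K/h$. At $\alpha=(K-1)/q$ it equals $-D(q,K-1)+\frac\nu{qK}+\gamma$. This proves (10). $\square$

**Case 2a: $\alpha>5/3$.** Here $X>7/12$, so $R>e^{7/12}>1.79$ and $K>1.79q+0.395$. We apply the Claim with $\nu=1$.

If $q\ge8$, then $K-1\ge1.7q$. With $\Pi=(2q+1)(3.4q+1)$, inequality (5) gives $\Pi\,D(q,K-1)\ge1.4q\ge11.2$. On the other hand,
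$$\Pi\gamma\le6.8,\qquad\frac\Pi{qK}\le\frac{17\cdot28.2}{1.79\cdot64}<4.2.$$
This contradicts (10).

For $3\le q\le7$, the next table shows that (10) fails at $K=K_0$. By monotonicity it fails for all $K\ge K_0$.

| $q$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $K_0$ | 9 | 10 | 11 | 12 | 13 |
| $D(q,K_0-1)$ exceeds | 0.096 | 0.065 | 0.047 | 0.036 | 0.028 |
| $\frac1{qK_0}+\gamma$ is below | 0.088 | 0.059 | 0.042 | 0.032 | 0.025 |

Since $1.79q+0.395<K\le3q$, the remaining pairs $(q,K)$ are
$$(2,4),\ (2,5),\ (2,6),\ (3,6),\ (3,7),\ (3,8),\ (4,8),\ (4,9),\ (5,10).$$
For $(2,4)$ we have $E=7/12$. For $(2,5)$, $(3,7)$ and $(4,9)$ we have $\alpha>2$ and $E<5/6$. All four contradict (4).

For the other five pairs, apply Lemma 2 with $h=q-1$ as in the table below. The first row for each pair uses $\alpha<R$. Each later row uses $\alpha<e^X$ with the bound on $X$ from the preceding row.

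| $(q,K)$ | $\alpha$ is below | $J$ | Available for $\alpha$ up to | $X$ is at most |
|---|---|---|---|---|
| $(2,6)$ | $13/5$ | $\{3,5\}$ | $14/5$ | $11/12$ |
| $(3,6)$ | $13/7$ | $\{5,6\}$ | $19/10$ | $7/12$ |
| $(3,8)$ | $17/7$ | $\{4,7\}$ | $17/7$ | $33/40$ |
| $(4,8)$ | $17/9$ | $\{6,8\}$ | $17/9$ | $83/140$ |
| | $1.81$ | $\{6,7\}$ | $116/63$ | $23/40$ |
| $(5,10)$ | $21/11$ | $\{8,9\}$ | $275/144$ | $64/105$ |
| | $1.84$ | $\{7,9\}$ | $235/126$ | $71/120$ |
| | $1.81$ | $\{7,8\}$ | $205/112$ | $26/45$ |

For $(2,6)$ we have $\alpha>5/2$, so $s(\alpha)=11/12$. For $(3,8)$ we have $\alpha>7/3$, so $s(\alpha)\ge5/6>33/40$. For the other three pairs, the last bound is at most $7/12$. Each case contradicts (4).

**Case 2b: $\alpha\le5/3$.** Here $R>e^{1/2}>1.648$, so
$$1.648q+0.324<K<5q/3+1.\tag{11}$$

If $q\ge13$, then $K-1\ge1.59q$. With $\Pi=(2q+1)(3.18q+1)$, inequality (5) gives $\Pi\,D(q,K-1)\ge1.18q>15.3$. On the other hand,
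$$\Pi\gamma\le6.36,\qquad\frac{2\Pi}{qK}\le\frac{2\cdot27\cdot42.34}{1.648\cdot169}<8.3.$$
This contradicts (10) with $\nu=2$.

For $2\le q\le12$, exactly seven pairs satisfy (11). For each of them, the table gives a pair $(h,J)$ that is available whenever $\alpha\le5/3$. Decimal thresholds are rounded down and decimal bounds are rounded up.

| $(q,K)$ | $h$ | $J$ | Available for $\alpha$ up to | $X$ is at most |
|---|---|---|---|---|
| $(2,4)$ | 1 | $\{3,4\}$ | $5/3$ | $1/2$ |
| $(4,7)$ | 2 | $\{5,6,7\}$ | 1.716 | $1/2$ |
| $(5,9)$ | 4 | $\{7,9\}$ | 1.678 | 0.492 |
| $(7,12)$ | 5 | $\{9,10,11\}$ | 1.675 | 0.495 |
| $(8,14)$ | 7 | $\{12,13\}$ | 1.679 | 0.499 |
| $(10,17)$ | 8 | $\{13,14,15\}$ | 1.668 | 0.496 |
| $(11,19)$ | 10 | $\{16,17\}$ | 1.669 | 0.498 |

Every row contradicts $X>1/2$. So (4) is impossible, and $\Phi\le\Gamma_N(\alpha)$. $\square$

## C Proof of Theorem 4

We again use Lemma 1. If $\alpha=1$, the longest feasible prefix is optimal for every prefix objective, so $\rho=1$. Assume $\alpha>1$.

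### C.1 Hard Instances

Let $B=1$. A *ladder* from $x$ to $y$ is a list of alternatives with equally spaced costs $x=x_0<\dots<x_T=y$ and weights $1/x_i$. As $T\to\infty$, the sum $\sum_{i=1}^T(x_i-x_{i-1})/x_i$ tends to $\ln(y/x)$.

For $\alpha\le2$, take a ladder from $\frac12+\epsilon$ to $\frac\alpha2$, followed by two alternatives of cost $\frac12$ and weight 1. The only feasible set with more than one member is the final pair, so the weights are admissible. As $T\to\infty$ and $\epsilon\to0$,
$$\Phi\to1+\ln\alpha+(1-\alpha/2).$$

For $\alpha>2$, take one alternative of cost $1/\alpha$ and weight $\alpha$, followed by a ladder from $1-\frac1\alpha+\epsilon$ to 1. No two alternatives fit together, so the weights are admissible. In the limit,
$$\Phi\to1+\Big(1-\frac1{\alpha-1}\Big)+\ln\frac\alpha{\alpha-1}.$$

In both cases the cost ratio is $\alpha$ and the limit is $\Gamma_C(\alpha)$.

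### C.2 The Upper Bound on $\Phi$

Fix an ordered instance with $\alpha$-bounded costs and an admissible $u$. Let $a$ and $b\le\alpha a$ be the least and greatest costs. If all alternatives fit together, then $\Phi\le1$.

Otherwise, let $P$ be the longest feasible prefix, let $p=c(P)$, and let $z$ be the cost of the next alternative. Then $p+z>B$. Put
$$V=\int_0^pU=\sum_{j\in P}c_ju_j\le1.$$
By (2),
$$\Phi\le1+\ln(B/p).\tag{12}$$

Let $\omega=\lim_{x\downarrow b}U(x)$. If $\omega>0$, some witness $S$ costs more than $b$ and has all weights at least $\omega$. Such a set has at least two members, so (2) gives $\omega\le1/(2a)$. Moreover,
$$|P|=1\ \text{ and }\ p<B/2\quad\Longrightarrow\quad V\le1-a\omega.\tag{13}$$
To see this, assume $\omega>0$. If $S$ contains $P$, add another member of $S$ to $P$. If not, add the cheapest member of $S$, which costs at most $B/2$. In either case we obtain a feasible pair, and admissibility gives (13).

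**Case 1: $\alpha\ge2$.** Scale so that $B=1$, and define
$$F(x)=2-\frac x{1-x}-\ln(1-x).$$
Then $F'(x)=-x/(1-x)^2$, $F(1/2)=1+\ln2$ and $F(1/\alpha)=\Gamma_C(\alpha)$. If $p\ge1/2$, then (12) gives $\Phi\le F(1/2)\le F(1/\alpha)$.

Let $p<1/2$, so that $z>1-p>p$. On $(p,z]$, the function $U$ equals the weight of the alternative following $P$, which is at most $1/z$. The expression $1-p/z-\ln z$ is decreasing in $z$ for $z>p$. Therefore
$$\int_p^zU+\int_z^1\frac{dx}x\le1-\frac pz-\ln z\le F(p)-1.\tag{14}$$
Thus $\Phi\le F(p)$, which suffices when $p\ge1/\alpha$.

Now let $p<1/\alpha$. We have
$$1-p<z\le b\le\alpha a\le\alpha p<1.$$
It follows that $p>1/(\alpha+1)$ and $a>(1-p)/\alpha>p/2$. In particular $|P|=1$. For $b<x\le1$, we have $1/x-U(x)\ge\max\{0,1-\omega\}$. So (13) and (14) give
$$\Phi\le F(p)-a\omega-(1-b)\max\{0,1-\omega\}\le F(p)-\min\{a,\ 1-b\}.$$

Both terms of the minimum are at least $1-\alpha p$. For $1-b$, this follows from $b\le\alpha p$. For $a$, it follows from $a>(1-p)/\alpha$ and $p>1/(\alpha+1)$.

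Finally, $|F'|\le\alpha/(\alpha-1)^2\le\alpha$ on $(0,1/\alpha]$. Hence $F(p)-F(1/\alpha)\le1-\alpha p$, and so $\Phi\le F(1/\alpha)$.

**Case 2: $1<\alpha\le2$.** Scale so that $a=1$. Note that $\Gamma_C(\alpha)\ge1+\ln\alpha$.

If $|P|\ge2$, then $p\ge2$ and $B<p+\alpha$. By (12),
$$\Phi\le1+\ln\alpha+\ln\Big(\frac1\alpha+\frac12\Big)\le1+\ln\alpha+\frac1\alpha-\frac12\le\Gamma_C(\alpha).$$
The last step is equivalent to $(\alpha-1)(\alpha-2)\le0$.

Now let $|P|=1$, so that $1\le p\le b\le\alpha$. There are three possibilities.

- *$B<2$.* No two alternatives fit together, so $O_m\le\alpha$ and $\Phi\le1+\ln\alpha$.
- *$2\le B\le2p$.* For $x>\alpha$ we have $U(x)\le\omega\le1/2$. Hence
$$\Phi\le1+\ln\frac\alpha p+\frac{2-\alpha}2+\ln\frac B2\le\Gamma_C(\alpha).$$
- *$B>2p$.* We have $B-b<p$ and $\omega\le1/2$. By (13),
$$\Phi\le1-\omega+\ln\frac bp+(B-b)\omega\le1+\ln\alpha-\ln p+\frac{p-1}2\le1+\ln\alpha,$$
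because $\ln p\ge(p-1)/2$ on $[1,2]$.

In every case $\Phi\le\Gamma_C(\alpha)$. $\square$
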